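\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}

\title{Nonlinear Mendelian Randomization under Arbitrary Horizontal Pleiotropy and an Unknown Control Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control function methods for nonlinear Mendelian randomization (MR) adjust for the error of the exposure equation. When the instrument affects the confounder, the first-stage regression no longer recovers this error. Wang, Huang and Jia dealt with such correlated pleiotropy for a parametric causal function and a linear control function. We leave the causal function, the control function, the direct effect of the instrument and its dependence on the confounder all unspecified. We prove that the three genotypes of one variant identify a non-oscillating causal function up to a linear term, unless the control function is quadratic or exponential apart from affine and periodic terms. Both exceptions are real, and two genotypes are not enough. With $J$ confounding pathways, $J+2$ genotype classes are generically sufficient and $J+1$ never are. For a variant with additive effect $\beta$, we construct an asymptotically normal estimator with consistent standard errors. Its error is of order $1/(\sqrt n\,\beta^2)$, and a lower bound shows that this order cannot be improved.
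\end{abstract}

\section{Introduction}
Mendelian randomization (MR) estimates the effect of an exposure on an outcome by using genetic variants as instrumental variables (IVs) \cite{lawlor}. A variant is a valid IV if it affects the exposure (assumption 1), is independent of the unmeasured confounders (assumption 2), and has no direct effect on the outcome (assumption 3). A violation of assumption 2 is called correlated horizontal pleiotropy, and a violation of assumption 3 is called uncorrelated horizontal pleiotropy.

With valid IVs, a nonlinear causal function can be estimated by stratification \cite{staley,ranked} or by the control function method \cite{npv,guosmall}. The latter models the outcome error through the error $\delta_1$ of the exposure equation. Wang, Huang and Jia \cite{whj} extended it to a single pleiotropic IV. Their Theorems 6 and 7 give identification and asymptotic normality under both types of pleiotropy. They assume a known basis for the causal function, linear effects of the IV, and a linear control function $\rho\delta_1$. They also exclude the linear term from the effect of the exposure or of the covariate. Their Theorems 8 and 9 allow a nonlinear control function of known form, but require a valid IV.

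Linearity is essential to their treatment of correlated pleiotropy. If the IV $Z$ shifts the confounder, then $\delta_1=\kappa Z+V$, where only $V$ is recovered by the first stage and $\kappa$ is unknown. A linear function of $\delta_1$ splits into a term in $Z$ and a term in $V$. A nonlinear function contains an interaction between $Z$ and $V$, which can be mistaken for curvature of the causal function (Section 3).

Other approaches to invalid IVs require a majority of valid ones \cite{kang,liguo} or a heteroscedastic exposure \cite{genius}. D'Haultf\oe uille, Hoderlein and Sasaki \cite{dhs} relax the exclusion restriction for an exogenous IV. Tian and Zhi \cite{tianzhi} use distributional shifts to identify a linear effect with an unknown control function and no exclusion restriction. Shuai et al.\ \cite[Corollary 3]{shuai} identify a causal function that has no linear term, when the confounders are normal and act linearly. To our knowledge, no earlier result covers an unknown causal function and an unknown control function when the only IV violates both assumptions 2 and 3 in an unspecified way.

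This study has two parts. The first concerns identification. Theorem \ref{main} shows that one variant suffices and determines the control functions for which identification fails. Theorem \ref{local} gives a local version for a continuous score, and Theorem \ref{multi} gives the number of genotype classes needed for several confounding pathways.

The second part concerns inference. Theorem \ref{clt} gives asymptotic normality for a fixed or vanishing genetic effect $\beta$, provided that $n\beta^4\to\infty$. Theorem \ref{lower} shows that this condition is necessary and that the rate is optimal. The corresponding condition for a valid IV in a linear model is $n\beta^2\to\infty$. All proofs are in the Supplementary Note.

\section{Methods}
\subsection{Model setting}
We observe $n$ independent copies of $(Z,C,X,Y)$, where $Z$ is the IV, $C$ the covariate, $X$ the exposure and $Y$ the outcome. Write $G=(Z,C)$. The model is
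\begin{equation}\label{model}
X=\gamma(G)+\delta_1,\qquad Y=f(X)+a(G)+h(\delta_1)+e,\qquad E(e\mid G,\delta_1)=0 .
\end{equation}
The causal function $f$ and the control function $h$ are continuous on $\R$. The functions $a$ and $\gamma$ are measurable, and $\gamma(G)$ is not almost surely constant. All four are unknown, and we call $(f,a,h,\gamma)$ a \emph{structure}.

The term $a(G)$ allows any additive direct effect of the IV. The joint law of $(G,\delta_1)$ is unrestricted, which allows any correlated pleiotropy. In particular, $\gamma(G)$ need not equal $E(X\mid G)$. The pleiotropy model of \cite{whj} is the case in which $h$ and $\gamma$ are linear, $f$ and $a$ are parametric, and $Z$ shifts $\delta_1$ linearly.

Model \eqref{model} restricts the observed law only through the regression function
\begin{equation}\label{reg}
\mu(x,g)=E(Y\mid X=x,G=g)=f(x)+a(g)+h\big(x-\gamma(g)\big).
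\end{equation}
Two structures are \emph{equivalent} if they give the same $\mu(X,G)$ almost surely. For any $d$, the structure $(f+dx,\ a-d\gamma,\ h-dx,\ \gamma)$ is equivalent to $(f,a,h,\gamma)$. So when $a$ is unrestricted, $f$ can be identified at best up to an affine function.

If $\gamma(G)=\beta Z$ with $Z\in\{0,1,2\}$, a function of period $\beta$ can also be moved between $f$ and $h$, even for a valid IV. To exclude this, we fix a translation-invariant linear space $\F$ of continuous real functions on $\R$ with two properties:
\begin{itemize}
\item $\F$ contains $x^ke^{\lambda x}$ for every integer $k\ge0$ and real $\lambda$;
\item every member of $\F$ is either nonnegative for all large $x$ or nonpositive for all large $x$.
\end{itemize}
For example, $\F$ may consist of all continuous functions that, for large $x$, are given by a formula built from $x$, real constants, arithmetic operations, $\exp$ and $\log$. Such formulas are eventually of constant sign by a theorem of Hardy \cite{hardy}. This space contains polynomials, logistic curves and splines with finitely many knots, and its members are arbitrary continuous functions on any bounded interval.

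We call a function $u$ \emph{exceptional} if $u''(x)=Ae^{\lambda x}$ for some real $A\ne0$ and real $\lambda$. Thus, apart from an affine term, $u$ is a nonzero multiple of $x^2$ or of a nonconstant exponential. Constants count as periodic functions.

\subsection{Horizontal pleiotropy with an unknown control function}
\subsubsection{Identification}
The following theorem addresses the identifiability of the causal function.

\begin{theorem}\label{main}
Suppose that $X$ has support $\R$ given $G$, and that $\gamma(G)$ is not concentrated on two values. Let $(\tilde f,\tilde a,\tilde h,\tilde\gamma)$ be any equivalent structure with $\tilde f-f\in\F$.
\begin{enumerate}
\item[(i)] If $h$ is not the sum of an exceptional function and a periodic function, then $\tilde f(x)-f(x)=dx+d_0$ for some constants $d,d_0$.
\item[(ii)] If in addition $h$ is not the sum of an affine function and a periodic function, then $\tilde\gamma-\gamma$ and $\tilde a-a+d\gamma$ are almost surely constant.
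\end{enumerate}
Conversely, there is an equivalent structure for which $\tilde f-f\in\F$ is not affine in each of the following cases: $h$ is exceptional; or $\gamma(G)$ takes only two values and $h\in\F$ is not affine.
\end{theorem}

A periodic member of $\F$ is constant. Hence, for $f\in\F$ and non-affine $h\in\F$, the causal function is identified in $\F$ up to an affine function \emph{if and only if} $\gamma(G)$ takes at least three values and $h$ is not exceptional.

\begin{remark}
Let $f=\sum_k\theta_kf_k$, where $f_k\in\F$ and $1,x,f_1,\dots,f_K$ are linearly independent, as in the first alternative of Theorem 6 of \cite{whj}. Part (i) then identifies $\theta$. It applies to a linear $h$ without the analyst knowing that $h$ is linear. The conditions on the support, on $\F$ and on the values of $\gamma$ are not needed in \cite{whj}, where linearity is known.
\end{remark}

\begin{remark}
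Suppose that the pleiotropy is known to be purely correlated, so that $a$ and $\tilde a$ depend on $C$ only, and that $\gamma(G)$ is not a function of $C$ alone. Under the conditions of part (ii) we get $d=0$. The whole causal function, including its linear term, is then identified up to a constant, however the IV is related to the confounder.
\end{remark}

\begin{remark}\label{additive}
If $G=Z\in\{0,1,2\}$ and both structures follow the additive genetic model, $\gamma=\beta Z$ and $\tilde\gamma=\tilde\beta Z$, then ``exceptional'' can be replaced by ``quadratic'' in Theorem \ref{main}.
\end{remark}

For a continuous score the same two exceptions arise locally, and neither $\F$ nor unbounded support is needed.

\begin{theorem}\label{local}
Let $G=Z$ be real, and let the support of $(Z,X)$ contain a product $\mathcal Z\times I$ of open intervals. Consider structures in which $f$ and $h$ are $C^2$, $a$ is continuous, and $\gamma$ is $C^1$ with $\gamma'\neq0$ on $\mathcal Z$. For two equivalent structures, $\tilde f-f$ is affine on $I$, unless $h$ agrees with an exceptional function on $I-\gamma(z)$ for each $z\in\mathcal Z$.
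\end{theorem}

\subsubsection{Estimation}
Let $G=Z\in\{0,1,2\}$ and $\gamma(Z)=\beta Z$. The direct effect $a(Z)$ and the dependence between $Z$ and $\delta_1$ remain unspecified. Write $\mu_z=\mu(\cdot,z)$. By \eqref{reg}, up to additive constants,
\begin{equation}\label{key}
(\mu_2-\mu_1)(x)=(\mu_1-\mu_0)(x-\beta),\qquad \mu_1(x+\beta)-\mu_0(x)=f(x+\beta)-f(x).
\end{equation}
So $\beta$ is the horizontal shift between two genotype contrasts of the outcome. Once it is known, the control function can be differenced out.

Let $w=(w_1,\dots,w_L)^T$ consist of smooth, compactly supported functions with integral zero, and define
\[
\tau(b)=\int w(x)\int_0^1f'(x+tb)\,dt\,dx .
\]
For $b\ne0$ the inner integral is $\{f(x+b)-f(x)\}/b$. Thus $\tau(b)$ compares average causal slopes between ranges of the exposure, and it vanishes if $f$ is affine. If $f$ is an affine function plus $\sum_{k=1}^K\theta_kf_k$, with known $C^2$ functions $f_k$, then $\tau(b)=M(b)\theta$ for a known $L\times K$ matrix $M(b)$.

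Let $\hat\mu_z(x)$ be the outcome of the individual of genotype $z$ whose exposure is nearest to $x$. We use $\hat\mu_z$ only inside integrals, so no bandwidth is needed. Fix a compact interval $B$ and a number $b_0\ne0$. In the first stage, let $\hat b$ be the smallest minimizer over $B$ of the Euclidean norm of
\[
\hat R(b)=\int w(x)(\hat\mu_2-\hat\mu_1)(x)\,dx-\int w(x+b)(\hat\mu_1-\hat\mu_0)(x)\,dx .
\]
If $\max_B|\hat R|\le n^{-1/3}$, put $\hat b=b_0$ instead. This rule handles an affine $h$, for which every shift removes the confounding. In the second stage, compute
\[
\hat\tau=\frac1{\hat b}\int w(x)\{\hat\mu_1(x+\hat b)-\hat\mu_0(x)\}\,dx,\qquad \hat\theta=M(\hat b)^+\hat\tau ,
\]
where $+$ denotes the Moore--Penrose inverse and $\hat\tau=0$ if $\hat b=0$.

\subsubsection{Causal Inference}
We keep $f,h\in C^2(\R)$, $a$ and the law of $(Z,\delta_1,e)$ fixed. Each genotype has positive probability, and $\delta_1$ has a positive continuous density given $Z$. The function $E(e^2\mid Z,\delta_1)$ is continuous, and $E(e^4\mid Z,\delta_1)$ is locally bounded. The genetic effect $\beta=\beta_n$ converges to an interior point $\beta_*$ of $B$. This includes a fixed effect and a weak IV with $\beta_*=0$.

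Let $p_z$ be $P(Z=z)$ times the density of $X$ given $Z=z$, and let $\sigma_z^2(x)=E(e^2\mid X=x,Z=z)$, both at $\beta=\beta_*$. Put
\[
Q(b,\beta)=\int w(x)\int_0^1\!\!\int_0^1h''\big(x-b-s(\beta-b)-t\beta\big)\,ds\,dt\,dx,\qquad Q_*=Q(\beta_*,\beta_*).
\]
For $H\in\R^L$, let $D=HQ_*^T/|Q_*|^2$ and define
\begin{gather}
\Phi_0=Dw(\cdot+\beta_*)-\beta_*w,\qquad \Phi_1=\beta_*w(\cdot-\beta_*)-Dw-Dw(\cdot+\beta_*),\qquad\Phi_2=Dw,\notag\\
\Sigma(H)=\frac32\sum_{z=0}^2\int\Phi_z\Phi_z^T\,\frac{\sigma_z^2}{p_z}\,dx .\label{Sigma}
\end{gather}

\begin{theorem}\label{clt}
Under the conditions above, the following hold.
\begin{enumerate}
\item[(i)] Suppose that $n\beta_n^4\to\infty$ and $Q(b,\beta_*)\ne0$ for all $b\in B$. Then $\hat b/\beta_n\stackrel p\to1$ and
\[
\sqrt n\,\beta_n^2\{\hat\tau-\tau(\beta_n)\}\stackrel d\to N\big(0,\Sigma(H_1)\big),\qquad H_1=\int w(x)\{f'(x+\beta_*)+h'(x)\}\,dx-\tau(\beta_*).
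\]
If $f$ has the parametric form above and $M=M(\beta_*)$ has rank $K$, then
\[
\sqrt n\,\beta_n^2(\hat\theta-\theta)\stackrel d\to N\big(0,M^+\Sigma(H_2)(M^+)^T\big),\qquad H_2=\int wh' .
\]
\item[(ii)] If $h$ is affine, then $\sqrt n\{\hat\tau-\tau(b_0)\}$ has a centered normal limit with covariance \eqref{Sigma}, where now $\Phi_0=-w/b_0$, $\Phi_1=w(\cdot-b_0)/b_0$ and $\Phi_2=0$. In the parametric case, if $M(b_0)$ has rank $K$, then $\sqrt n(\hat\theta-\theta)$ converges to $M(b_0)^+$ times this limit.
\item[(iii)] Let $w_1,w_2,\dots$ be a sequence of such test functions, and suppose that the only continuous functions orthogonal to all of them are the constants. If $h\in\F$ is not a polynomial of degree at most two, the condition on $Q$ holds for all large $L$. If $f_k\in\F$ and $1,x,f_1,\dots,f_K$ are linearly independent, so do the rank conditions.
\end{enumerate}
\end{theorem}

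To obtain standard errors, let $I_i$ be the set of $x$ for which individual $i$ is the nearest neighbor within its genotype. Let $i^+$ be the next individual of that genotype in order of exposure. Omitting the two extreme individuals of each genotype, put
\[
\hat\Sigma=\frac n2\sum_i(Y_i-Y_{i^+})^2\,|I_i|^2\,\hat\Phi_{Z_i}(X_i)\hat\Phi_{Z_i}(X_i)^T .
\]
When the threshold rule sets $\hat b=b_0$, take for $\hat\Phi_z$ the known functions in (ii). Otherwise replace $\beta_*$ by $\hat b$, $Q_*$ by $-\hat R'(\hat b)/\hat b$, and $H_1$ or $H_2$ by
\[
\hat H_1=-\int w'(x)\hat\mu_1(x+\hat b)\,dx-\hat\tau,\qquad
\hat H_2=-\int w'(x)\Big(\hat\mu_1-\sum_k\hat\theta_kf_k\Big)(x+\hat b)\,dx .
\]
We show in the proof that $\hat\Sigma$ is consistent. In case (i), $\hat\Sigma/(n\hat b^4)$ therefore gives Wald intervals, and tests of $H_0$: $f$ is affine, for every contrast with positive limiting variance. In case (ii) one uses $\hat\Sigma/n$.

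The factor $\beta_n^2$ is due to correlated pleiotropy and cannot be removed by another estimator.

\begin{theorem}\label{lower}
In model \eqref{model}, let $e\sim N(0,\sigma^2)$ be independent of $(G,X)$, let $h\in C^2$ with $0<\|h''\|_\infty<\infty$, and let $E\gamma(G)^4<\infty$. Put
\[
t=\min\Big\{\frac12,\ \frac{\sigma}{\|h''\|_\infty\sqrt{nE\gamma(G)^4}}\Big\}.
\]
Consider the structures $(f,a,h,\gamma)$ and $\big(f+th,\ a,\ (1-t)h,\ \gamma/(1-t)\big)$, with the same law of $(G,X,e)$. For any linear functional $\ell$ of the causal function and any estimator of it, the absolute error is at least $t|\ell(h)|/2$ with probability at least $1/4$ under one of the two structures.
\end{theorem}

\begin{remark}
Take $\gamma=\beta Z$, $h=f_1$ a logistic curve and $\ell(f)=\theta_1$. The lower bound is of order $\min\{1,1/(\sqrt n\beta^2)\}$, which matches Theorem \ref{clt}. The two structures have the same $a$, and their errors $\delta_1$ differ by a multiple of $Z$. So the bound already holds when there is no direct effect and $Z$ only shifts the confounder linearly.
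\end{remark}

\subsection{Several Confounding Pathways}
We now replace \eqref{reg} by
\begin{equation}\label{regJ}
\mu(x,g)=f(x)+a(g)+\sum_{j=1}^Jh_j\big(x-\gamma_j(g)\big),
\end{equation}
with continuous $f$ and $h_j$.

Under normal errors, this form follows from the structural equations without any control function assumption. Let $X=m(G)+V$ and $U_j=b_j(G)+U_{0j}$, where $(V,U_{01},\dots,U_{0J})$ is centered normal and independent of $G$. Let $Y=f(X)+a(G)+\sum_jk_j(U_j)+\epsilon_Y$, with independent centered $\epsilon_Y$ and continuous $k_j$ of at most exponential growth. Write $U_{0j}=r_jV+N_j$ with $N_j$ independent of $V$, and suppose $r_j\ne0$. Then \eqref{regJ} holds with $h_j(x)=Ek_j(r_jx+N_j)$ and $\gamma_j=m-b_j/r_j$. For $J=1$ this is \eqref{reg}.

We call $(h_1,\dots,h_J)$ \emph{free} if the translates $h_j(\cdot-r)$, for $1\le j\le J$ and $r\in\R$, are linearly independent. Free tuples form a dense $G_\delta$ subset of $C(\R)^J$ for locally uniform convergence (Supplementary Note D).

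\begin{theorem}\label{multi}
For each $J\ge1$ there is a Lebesgue null set $\mathcal N\subset\R^{J(J+1)}$ such that the following hold.
\begin{enumerate}
\item[(i)] Suppose that $G$ takes values $g_0,\dots,g_{J+1}$ with positive probability, and that $X$ has support $\R$ given each. Suppose that $(h_1,\dots,h_J)$ is free and that the array $\gamma_{jz}=\gamma_j(g_z)-\gamma_j(g_0)$, $1\le z\le J+1$, is not in $\mathcal N$. Then $\tilde f-f$ is affine for every representation \eqref{regJ} of $\mu$ with at most $J$ pathways.
\item[(ii)] Suppose that $G$ is nonconstant and takes at most $J+1$ values. Then every continuous function on a compact interval agrees there with $\tilde f$ for some representation of $\mu$ with at most $J$ pathways.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) does not involve $\F$. Under the additive genetic model it applies to $J+1$ variants, for almost every matrix of effects: take the baseline genotype and the $J+1$ genotypes that differ from it by one allele.
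\end{remark}

\subsection{Binary Outcome}
Theorems \ref{main}, \ref{local} and \ref{multi} use only the form of $\mu$. They therefore hold for a binary outcome with $\mu(x,g)=\operatorname{logit}P(Y=1\mid X=x,G=g)$. This extends the identification result in Theorem 10 of \cite{whj} to an unknown control function and both types of pleiotropy, up to the linear term.

\section{Examples}
\subsection{Common control functions}
Table 1 applies Theorem \ref{main} and Remark \ref{additive} to the control functions used in the simulations of \cite{whj} and to some other common choices.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
$h(x)$ & $\gamma$ unrestricted & $\gamma$ known to be additive\\
\midrule
$\rho x$ & yes & yes\\
$(x/3)^2$ & no & no\\
$e^{x/3}$ & no & yes\\
$\sin x$, $\cos x$ & yes & yes\\
logistic curve, polynomial of degree $\ge3$ & yes & yes\\
\bottomrule
\end{tabular}
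\caption{Whether $f$ is identified in $\F$ up to an affine function by three genotypes with distinct effects.}
\end{table}

\subsection{Adding the IV to the second stage}
The discussion in \cite{whj} suggests that adding $Z$ to the second-stage regression also handles pleiotropy when the control function is nonlinear. This can fail for correlated pleiotropy. Let $Z\in\{0,1,2\}$ be independent of a standard normal $V$, and let $\beta,\kappa>0$. Put $\delta_1=\kappa Z+V$, $X=\beta Z+\delta_1$ and $Y=\exp(\delta_1)+e$, so that $f=0$. Consider the population regression of $Y$ on $\exp(X)$, $\exp(V)$, $Z$ and $1$.

For $s>0$, the residual of $\exp(sZ+V)$ on $(1,Z,\exp V)$ is
\[
E(\exp V)\,r_s(Z)+\{\exp(sZ)-E\exp(sZ)\}\{\exp V-E\exp V\},
\]
where $r_s$ is the residual of $\exp(sZ)$ on $(1,Z)$. The second term is orthogonal to all functions of $Z$. Since $Z$ has three values and $\exp(sz)$ is strictly convex, the $r_s$ are positive multiples of one another. The variables $\exp(sZ)$ are positively correlated. The residuals for $s=\kappa$ and $s=\kappa+\beta$ therefore have positive covariance. So the coefficient of $\exp(X)$ is positive, although $X$ has no effect. Theorem \ref{clt} covers this example, for instance with an independent normal $e$.

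\section{Discussion}
Under correlated pleiotropy, the first-stage regression mixes the effect of the variant on the exposure with its effect on the confounder. Our results show that the outcome regression can separate them, because a nonlinear control function appears in each genotype as a translate of the same curve. Quadratics and exponentials are the exceptions because their second derivatives are only rescaled by translation.

Several ideas used here come from earlier work. For continuous regressors and linear indices, \eqref{reg} and \eqref{regJ} are related to partially linear single-index and additive index models \cite{xia,lin,yuan}. Quadratic components are a known obstacle to identification in additive index models, and Theorem \ref{local} is a differentiation argument in that tradition. Such arguments are not available for three genotypes. Eliminating a common signal by filtering each channel with the filter of the other is the cross-relation method of blind channel identification \cite{xu}, and mixtures of translates are studied in anechoic source separation \cite{omlor}. Estimation of a shift between regression curves was studied in \cite{hm}. Our integrals of $\hat\mu_z$ use the weights of Gasser and M\"uller \cite{gm}, whose variance factor $3/2$ is well known \cite{cm}; see \cite{ls} for a related root-$n$ estimator. The new contributions are the classification for three genotypes, the count $J+2$, and the rate $\sqrt n\beta^2$ with its lower bound.

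This study has limitations. Firstly, it retains the additive equations and the conditional mean restriction in \eqref{model}, and Theorem \ref{multi} compares only representations with no more than the true number of pathways. Secondly, Theorem \ref{clt} treats one additive variant and a continuous outcome, without continuous covariates. It is not uniform in $h$, and the required $L$ depends on $h$. Thirdly, we have not studied finite-sample performance. Theorem \ref{lower} shows that any method needs a very large sample when the genetic effect is small.

\section{Conclusion}
The linear control function of \cite{whj} is not needed to learn the shape of a causal function from one pleiotropic variant. Apart from two explicit families of control functions, three genotypes determine a non-oscillating causal function up to its linear term. For a variant of effect $\beta$, the optimal estimation error is of order $1/(\sqrt n\beta^2)$.

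\section*{Supplementary Note}
\subsection*{A. Two lemmas on difference equations}
Write $S_ru(x)=u(x-r)$. A \emph{difference operator} is a finite sum $P=\sum_jc_jS_{r_j}$ with real coefficients. Its \emph{symbol} is $p(\lambda)=\sum_jc_je^{-\lambda r_j}$, so that $Pe^{\lambda x}=p(\lambda)e^{\lambda x}$. The symbol map embeds the commutative ring $\mathcal R$ of difference operators in the entire functions. Hence $\mathcal R$ is an integral domain.

\begin{lemma}\label{nonosc}
If $P\ne0$, $u\in\F$ and $Pu=0$, then $u$ is a linear combination of the functions $x^ke^{\lambda x}$, where $\lambda$ is a real zero of $p$ and $k$ is less than its multiplicity.
\end{lemma}

\begin{proof}
Multiplying $P$ by a shift, write the equation as $\sum_{j=1}^Nc_ju(x+t_j)=0$, with $0=t_1<\dots<t_N$ and all $c_j\neq0$. The case $N=1$ is trivial. Otherwise, solving for $u(x+t_N)$ and iterating shows that $u$ grows at most exponentially as $x\to+\infty$. For large $\operatorname{Re}s$,
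\[
p(s)\int_0^\infty e^{-sx}u(x)\,dx=\sum_jc_j\int_0^{t_j}e^{s(t_j-x)}u(x)\,dx .
\]
The right side is entire. So the Laplace transform of $u$ extends meromorphically to $\mathbb C$, with poles only at zeros of $p$ and of order at most their multiplicities.

The function $p$ has finitely many real zeros, since one term dominates at each end of $\R$. The sum of the principal parts at these zeros is the Laplace transform of a real function $u_0$ of the stated form. Then $v=u-u_0$ lies in $\F$, satisfies $Pv=0$, and has a Laplace transform with no real singularity.

Landau's theorem states that the abscissa of convergence of the Laplace transform of a nonnegative function, if finite, is a singular point \cite[Chapter II, Theorem 5b]{widder}. Since $v$ is eventually of one sign, it follows that $T(s)=\int_{x_0}^\infty e^{sx}|v(x)|\,dx$ is finite for all real $s$ and $x_0$. Solving the difference equation for $v(x)$ gives
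\[
T(s)\le T(s)\sum_{j\ge2}|c_j/c_1|e^{-st_j}.
\]
The sum is less than one for large $s$, so $T(s)=0$. As $x_0$ is arbitrary, $v=0$.
\end{proof}

In particular, if $u\in\F$ and $(S_r-1)u$ is constant for some $r\ne0$, then $(S_r-1)^2u=0$ and $u$ is affine.

\begin{lemma}\label{hex}
Let $0,\gamma_1,\gamma_2$ be distinct, and let $(b_1,b_2)$ differ from $(0,0)$ and from $(\gamma_1,\gamma_2)$. Put
\[
P=(S_{b_2}-1)(S_{\gamma_1}-1)-(S_{b_1}-1)(S_{\gamma_2}-1).
\]
Every $u\in\F$ with $Pu=0$ is affine or exceptional.
\end{lemma}

\begin{proof}
Expanding gives $P=\sum_{r\in E_+}S_r-\sum_{r\in E_-}S_r$ with the multisets
\[
E_+=\{b_2+\gamma_1,\ b_1,\ \gamma_2\},\qquad E_-=\{b_1+\gamma_2,\ b_2,\ \gamma_1\}.
\]
Suppose $E_+=E_-$. Since $\gamma_2\ne\gamma_1$, either $b_2=\gamma_2$ or $b_1=0$. In the first case $\{\gamma_1+\gamma_2,b_1\}=\{b_1+\gamma_2,\gamma_1\}$, so $b_1=\gamma_1$. In the second case $\{b_2+\gamma_1,0\}=\{b_2,\gamma_1\}$, so $b_2=0$. Both are excluded, and hence $P\neq0$.

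Let $N(s)=\#\{r\in E_+:r\le s\}-\#\{r\in E_-:r\le s\}$. Integration by parts gives $p(\lambda)=\lambda\int e^{-\lambda s}N(s)\,ds$. The function $N$ is nonzero, integer-valued and compactly supported, with total variation at most six. It has at most two sign changes, because three would require total variation at least eight.

By Laguerre's rule of signs, the integral has at most as many real zeros, with multiplicity, as $N$ has sign changes. This is clear if there is no sign change. If there is one at $s_0$, multiplying by $e^{\lambda s_0}$ and differentiating replaces $N$ by $(s_0-s)N(s)$, which has one fewer, and Rolle's theorem completes the induction.

Thus $p$ has at most three real zeros. The definition of $P$ shows that $0$ is at least a double zero. By Lemma \ref{nonosc}, $u$ lies in the span of $1,x,x^2$ or of $1,x,e^{\lambda x}$ for one real $\lambda$.
\end{proof}

\subsection*{B. Proofs of Theorems \ref{main} and \ref{local}}
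\begin{proof}[Proof of Theorem \ref{main}]
Put $\Delta=\tilde f-f$. By continuity and the support condition, there is a set $\mathcal G$ of probability one such that
\begin{equation}\label{basic}
h(x-\gamma(g))-\tilde h(x-\tilde\gamma(g))=\Delta(x)+\tilde a(g)-a(g)\qquad(x\in\R,\ g\in\mathcal G).
\end{equation}

(i) If $u$ and $v$ are nonconstant functions on a set, some pair of points is separated by both. Indeed, take a pair separated by $u$. If $v$ agrees on it, take a third point where $v$ has another value; $u$ separates this point from one of the first two.

We can therefore choose $g_0,g_1,g_2\in\mathcal G$ on which $\gamma$ has three distinct values and $\tilde\gamma$ is not constant. If $\tilde\gamma-\gamma$ is not constant on these points, label them so that both $\tilde\gamma$ and $\tilde\gamma-\gamma$ separate $g_0$ from $g_1$.

Translating $h$ and $\tilde h$, and moving a constant between $\tilde a$ and $\tilde h$, we may assume $\gamma(g_0)=\tilde\gamma(g_0)=0$ and $\tilde a(g_0)=a(g_0)$. Write $\gamma_z=\gamma(g_z)$ and $b_z=\tilde\gamma(g_z)$. Then \eqref{basic} gives $h-\tilde h=\Delta$ and, for $z=1,2$ and some constants $c_z$,
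\begin{align}
(S_{\gamma_z}-1)h&=(S_{b_z}-1)\tilde h+c_z,\label{cross}\\
(S_{\gamma_z}-S_{b_z})h&=(1-S_{b_z})\Delta+c_z.\label{solve}
\end{align}
If $(b_1,b_2)=(\gamma_1,\gamma_2)$, then $(S_{\gamma_1}-1)\Delta$ is constant by \eqref{solve}, and $\Delta$ is affine.

Otherwise, our labeling gives $b_1\notin\{0,\gamma_1\}$. Let $P$ be as in Lemma \ref{hex}. Apply $S_{b_2}-1$ to \eqref{cross} with $z=1$, apply $S_{b_1}-1$ with $z=2$, and subtract. This gives $Ph=0$. Using $S_{\gamma_2}-1$ and $S_{\gamma_1}-1$ instead gives $P\tilde h=0$. Hence $P\Delta=0$, and $\Delta$ is affine or exceptional.

Suppose that $\Delta$ is exceptional. Since $b_1\neq0$, the right side of \eqref{solve} for $z=1$ is a constant plus a nonzero multiple of $x$ or of $e^{\lambda x}$, with $\lambda\ne0$. Since $b_1\ne\gamma_1$, this equation has a solution $h_0=Ax^2+A'x$ or $h_0=Ae^{\lambda x}+A'x$, respectively, with $A\ne0$. Then $h-h_0$ has period $|b_1-\gamma_1|$, contrary to the hypothesis. So $\Delta$ is affine.

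(ii) Put $x=y+\tilde\gamma(g)$ in \eqref{basic}:
\[
h\big(y+\tilde\gamma(g)-\gamma(g)\big)=\tilde h(y)+dy+\{d_0+d\tilde\gamma(g)+\tilde a(g)-a(g)\}.
\]
If $\tilde\gamma-\gamma$ took two values on $\mathcal G$ at distance $r>0$, then $(S_r-1)h$ would be constant, and $h$ would be affine plus periodic. So $\tilde\gamma-\gamma$ is constant, and then the expression in braces is constant too.

For the converse, an affine term of $h$ can first be moved into $f$ and $a$. If $h=Ax^2$, use the identity
\[
A(x-\gamma)^2=\tfrac A2x^2-A\gamma^2+\tfrac A2(x-2\gamma)^2 .
\]
If $h=Ae^{\lambda x}$ with $\lambda\neq0$, define $\tilde\gamma$ by $e^{-\lambda\tilde\gamma}=1+e^{-\lambda\gamma}$ and use
\[
Ae^{\lambda(x-\gamma)}=-Ae^{\lambda x}+Ae^{\lambda(x-\tilde\gamma)} .
\]
If $\gamma$ takes only two values, normalize them to $0$ and $r$. Take $\tilde\gamma=\gamma/2$, $\tilde h=h+S_{r/2}h$, $\tilde f=f-S_{r/2}h$ and $\tilde a=a$. Both regression curves are unchanged. In each of the three cases $\tilde\gamma$ is nonconstant and $\tilde f-f\in\F$ is not affine.
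\end{proof}

In the setting of Remark \ref{additive}, with the natural labeling and $\tilde\beta\ne\beta$, the operator $P$ equals $(S_{\tilde\beta}-1)(S_\beta-1)(S_{\tilde\beta}-S_\beta)$. Its symbol has a triple zero at $0$ and no other real zero, so only the quadratic case occurs. The quadratic counterexample above preserves additivity.

\begin{proof}[Proof of Theorem \ref{local}]
By continuity, \eqref{basic} holds on $I\times\mathcal Z$. Differentiate it in $x$, and then in $z$ or in $x$:
\[
\gamma'(z)h''(x-\gamma(z))=\tilde\gamma'(z)\tilde h''(x-\tilde\gamma(z)),\qquad
h''(x-\gamma(z))-\tilde h''(x-\tilde\gamma(z))=\Delta''(x).
\]
Hence $\tilde\gamma'(z)\Delta''(x)=\{\tilde\gamma'(z)-\gamma'(z)\}h''(x-\gamma(z))$. If $\Delta''$ is not identically zero on $I$, the factor in braces never vanishes. So $h''(x-\gamma(z))=\rho(z)\Delta''(x)$ with $\rho(z)\ne0$.

Fix $z_0$. For every small $r$ there is a $z$ with $\gamma(z)=\gamma(z_0)-r$. Thus $\Delta''(x+r)=c(r)\Delta''(x)$ whenever $x,x+r\in I$, with $c(r)\ne0$. The zero set of $\Delta''$ is then open and closed in $I$, so it is empty. The continuous function $\log|\Delta''|$ has small increments that depend only on the step, so it is affine. Therefore $\Delta''$, and with it $h''(\cdot-\gamma(z))$, is a nonzero multiple of $e^{\lambda x}$ on $I$.
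\end{proof}

\subsection*{C. Proofs of Theorems \ref{clt} and \ref{lower}}
Write $\mathcal E_z(\phi)=\int\phi\,(\hat\mu_z-\mu_z)$.

\begin{lemma}\label{nn}
Assume the conditions stated before Theorem \ref{clt}, and fix a compact interval $\mathcal K$.
\begin{enumerate}
\item[(a)] $\mathcal E_z(\phi)=O_p(n^{-1/2})$ uniformly over $C^1$ functions $\phi$ supported in $\mathcal K$ with $\|\phi'\|_\infty\le1$.
\item[(b)] For fixed vector-valued $C^1$ functions $\Phi_z$ supported in $\mathcal K$, the sum $\sqrt n\sum_z\mathcal E_z(\Phi_z)$ converges to the centered normal law with covariance \eqref{Sigma}.
\item[(c)] $\hat\Sigma$ converges in probability to this covariance if the $\hat\Phi_z$ are supported in $\mathcal K$ and converge uniformly in probability to the $\Phi_z$.
\end{enumerate}
\end{lemma}

\begin{proof}
All sums are over cells $I_i$ that meet $\mathcal K$. Within a genotype the exposures are the values of $\delta_1$ shifted by $z\beta_n\to z\beta_*$. Their density is bounded below near $\mathcal K$, so $\max_i|I_i|=O_p(\log n/n)$. We claim that, for continuous compactly supported $\phi$, with $\mathcal K$ containing its support,
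\begin{equation}\label{spacing}
n\sum_{i:Z_i=z}|I_i|^2\phi(X_i)\stackrel p\to\frac32\int\frac{\phi}{p_z}.
\end{equation}
Let $N$ be the size of the class, and let $F$ be the distribution function of $X$ in that class at $\beta_*$. Represent the uniform order statistics by normalized partial sums of independent standard exponentials $\xi_k$. Put $x_k=F^{-1}(k/N)$. Uniformly on compact sets, the $k$th exposure is $x_k+o_p(1)$ and its cell has length
\[
\{1+o_p(1)\}\frac{\xi_k+\xi_{k+1}}{2np_z(x_k)} .
\]
So the left side of \eqref{spacing} is $n^{-1}\sum_k\{(\xi_k+\xi_{k+1})/2\}^2(\phi/p_z^2)(x_k)+o_p(1)$. The random factors are $1$-dependent, with mean $3/2$ and finite variance. Chebyshev's inequality, $N/n\to P(Z=z)$ and convergence of Riemann sums give \eqref{spacing}. It follows that
\begin{equation}\label{cells}
n\sum_i|I_i|^2=O_p(1),\qquad n^2\sum_i|I_i|^4=O_p(\log^2n/n).
\end{equation}

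The $\mu_z$ are locally Lipschitz, uniformly in $n$. Thus $\hat\mu_z-\mu_z=e_i+O_p(\log n/n)$ on $I_i$, uniformly in $i$. Condition on all $(Z_i,X_i)$; the $e_i$ are then independent and centered.

Kolmogorov's maximal inequality and \eqref{cells} show that the ordered partial sums of $e_i|I_i\cap\mathcal K|$ in each class are uniformly $O_p(n^{-1/2})$. The same therefore holds for the primitive of $\hat\mu_z-\mu_z$ on $\mathcal K$ that vanishes at the left endpoint. Integration by parts gives (a).

Next, $\sqrt n\sum_z\mathcal E_z(\Phi_z)=\sqrt n\sum_ie_i\int_{I_i}\Phi_{Z_i}+o_p(1)$. The conditional covariance of the sum converges to \eqref{Sigma} by \eqref{spacing}, and Lyapunov's condition holds by \eqref{cells}. This proves (b).

Finally, the variables $(Y_i-Y_{i^+})^2/2$ are conditionally $1$-dependent within each class. Their conditional variances are bounded, and their conditional means are $\sigma_{Z_i}^2(X_i)+o_p(1)$ uniformly. Chebyshev's inequality, \eqref{spacing} and \eqref{cells} give (c) for $\hat\Phi_z=\Phi_z$. They also give $n\sum_i(Y_i-Y_{i^+})^2|I_i|^2=O_p(1)$, so replacing $\Phi_z$ by $\hat\Phi_z$ changes the result by $o_p(1)$.
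\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Write $\beta=\beta_n$, and define $R$ as $\hat R$ with $\mu_z$ in place of $\hat\mu_z$. Since $\int w=0$,
\begin{equation}\label{RQ}
R(b)=\int w\,(S_\beta-S_b)(S_\beta-1)h=\beta(\beta-b)Q(b,\beta).
\end{equation}
The function $Q$ is smooth, because the translations can be moved onto $w$. By Lemma \ref{nn}(a), both $\hat R-R$ and its derivative are $O_p(n^{-1/2})$ uniformly on $B$.

(i) For large $n$, $|Q(b,\beta)|$ is bounded away from zero on $B$. Hence $\max_B|R|\ge c|\beta|$ for some $c>0$. Since $n^{1/4}|\beta|\to\infty$, the threshold rule is inactive with probability tending to one. On that event $|\hat R(\hat b)|\le|\hat R(\beta)|=O_p(n^{-1/2})$, and \eqref{RQ} gives
\[
\beta(\hat b-\beta)=O_p(n^{-1/2}),\qquad \hat b/\beta-1=O_p\big(1/(\sqrt n\beta^2)\big)=o_p(1).
\]
So $\hat b$ is interior with probability tending to one, and then $\hat R'(\hat b)^T\hat R(\hat b)=0$. By \eqref{RQ} and the uniform bounds,
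\[
\hat R'(\hat b)/\beta=-Q_*+o_p(1),\qquad \hat R(\hat b)=\hat R(\beta)-\beta(\hat b-\beta)Q_*+o_p(n^{-1/2}).
\]
Therefore
\begin{equation}\label{bexp}
\beta(\hat b-\beta)=Q_*^T\hat R(\beta)/|Q_*|^2+o_p(n^{-1/2}).
\end{equation}
Since $R(\beta)=0$, Lemma \ref{nn}(a) also gives
\begin{equation}\label{Rexp}
\hat R(\beta)=\mathcal E_2(w)-\mathcal E_1\big(w+w(\cdot+\beta_*)\big)+\mathcal E_0\big(w(\cdot+\beta_*)\big)+o_p(n^{-1/2}).
\end{equation}

Put $t_1(b)=\tau(\beta)$ and $t_2(b)=\tau(b)$. For $m=1,2$, let
\[
\Psi_m(b)=\int w(x)\{\mu_1(x+b)-\mu_0(x)\}\,dx-b\,t_m(b).
\]
By \eqref{key}, $\Psi_m(\beta)=0$. Moreover
\[
\Psi_1'(b)=\int w(x)\{f'(x+b)+h'(x+b-\beta)\}\,dx-\tau(\beta),\qquad \Psi_2'(b)=\int w(x)h'(x+b-\beta)\,dx ,
\]
so $\Psi_m'(b)\to H_m$ as $b,\beta\to\beta_*$. By the definition of $\hat\tau$,
\[
\hat b\{\hat\tau-t_m(\hat b)\}=\Psi_m(\hat b)+\mathcal E_1\big(w(\cdot-\hat b)\big)-\mathcal E_0(w).
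\]
Multiply by $\sqrt n\beta$, and use $\hat b/\beta\stackrel p\to1$, \eqref{bexp} and \eqref{Rexp}. This gives
\[
\sqrt n\beta^2\{\hat\tau-t_m(\hat b)\}=\sqrt n\sum_z\mathcal E_z(\Phi_z)+o_p(1),
\]
with $\Phi_z$ built from $H=H_m$. Lemma \ref{nn}(b) with $m=1$ gives the limit for $\hat\tau$. With probability tending to one, $M(\hat b)$ has rank $K$ and $\hat\theta-\theta=M(\hat b)^+\{\hat\tau-\tau(\hat b)\}$. Since $M(\hat b)^+\stackrel p\to M^+$, the case $m=2$ gives the limit for $\hat\theta$.

We have shown that $\hat b\stackrel p\to\beta_*$ and $-\hat R'(\hat b)/\hat b\stackrel p\to Q_*$. Lemma \ref{nn}(a), integration by parts and $\int w=0$ give $\hat H_m\stackrel p\to H_m$. So $\hat\Sigma$ is consistent by Lemma \ref{nn}(c).

(ii) Here $R\equiv0$, so $\hat b=b_0$ with probability tending to one. Also $\mu_1(x+b_0)-\mu_0(x)$ differs from $f(x+b_0)-f(x)$ by a constant. On that event $b_0\{\hat\tau-\tau(b_0)\}=\mathcal E_1(w(\cdot-b_0))-\mathcal E_0(w)$, and Lemma \ref{nn} applies.

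(iii) Suppose that for some $b$ the coordinates $Q_l(b,\beta_*)$ vanish for all $l\ge1$. Then the inner double integral in the definition of $Q$ is constant in $x$. Let $r_1=\beta_*$ and $r_2=\beta_*-b$, replacing either by $1$ if it is zero. Integrating once over a unit interval for each replacement shows that $(S_{r_1}-1)(S_{r_2}-1)h$ is constant. Apply $S_1-1$. By Lemma \ref{nonosc}, $h$ is a polynomial of degree at most two, a contradiction. So the open sets $\{b:Q_l(b,\beta_*)\ne0\}$ cover the compact set $B$, and finitely many suffice.

Similarly, fix $b$ and suppose that $M(b)c=0$ for every $L$. For $u=\sum_kc_kf_k$, the integral $\int_0^1u'(x+tb)\,dt$ is then constant. Hence $u$ is affine and $c=0$. The kernels of $M(b)$ decrease with $L$ in a finite-dimensional space, so they are eventually trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The two regression functions differ by
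\[
t\,h(x)+(1-t)\,h\Big(x-\frac{\gamma(g)}{1-t}\Big)-h\big(x-\gamma(g)\big).
\]
This is $Eh(W)-h(EW)$ for a two-point variable $W$ with variance $t\gamma(g)^2/(1-t)\le2t\gamma(g)^2$. By Taylor's theorem, its absolute value is at most $t\|h''\|_\infty\gamma(g)^2$. The Kullback--Leibler divergence between the two laws of the sample is therefore at most
\[
nt^2\|h''\|_\infty^2E\gamma(G)^4/(2\sigma^2)\le1/2 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. The two values of $\ell$ are $t|\ell(h)|$ apart, so the two probabilities in the theorem sum to at least $1/2$.
\end{proof}

\subsection*{D. Proof of Theorem \ref{multi}}
Put $\gamma_{j0}=0$. Let $A$ be the $(J+2)\times(J+1)$ matrix over $\mathcal R$ whose row $z$, for $0\le z\le J+1$, is $(1,S_{\gamma_{1z}},\dots,S_{\gamma_{Jz}})$. Let $A(\lambda)$ be its matrix of symbols. If the $\gamma_{jz}$ with $z\ge1$ are linearly independent over $\Q$, every maximal minor of $A$ is nonzero, because different permutations contribute different shifts.

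\begin{lemma}\label{mono}
Let the $\gamma_{jz}$, $z\geq1$, be linearly independent over $\Q$. Let $b_0=0,b_1,\dots,b_{J+1}$ be real numbers such that appending the column $(S_{b_z})_z$ to $A$ gives determinant zero. Then either all $b_z$ are zero, or there is a $j$ with $b_z=\gamma_{jz}$ for all $z$.
\end{lemma}

\begin{proof}
Work in the $\Q$-span of all the $\gamma_{jz}$ and $b_z$. A $\Q$-linear map $\varphi$ from this span to $\R$ induces the ring homomorphism $S_r\mapsto S_{\varphi(r)}$, which preserves the vanishing of the determinant.

Fix rows $z\ne y$ with $y\ge1$. Choose $\varphi$ with kernel $V_{zy}=\operatorname{span}_\Q\{\gamma_{jz}-\gamma_{jy}:1\le j\le J\}$. After applying $\varphi$, rows $z$ and $y$ agree except in the last column. So the determinant is $\pm(S_{\varphi(b_y)}-S_{\varphi(b_z)})$ times the image of the minor of $A$ that omits row $y$. This image is nonzero, because $\varphi$ is injective on the span of the $\gamma_{jz'}$ with $z'\ne y$. Hence $b_y-b_z\in V_{zy}$.

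Taking $z=0$ gives $b_y=\sum_jq_{jy}\gamma_{jy}$ with rational $q_{jy}$. Taking $z\ge1$ and using independence gives $q_{jy}=q_{jz}$. So $b_z=\sum_jq_j\gamma_{jz}$ for a single $q\in\Q^J$.

Now choose $\varphi$ to send the $\gamma_{jz}$, $z\ge1$, to arbitrary reals, and evaluate symbols at $\lambda=-1$. With $v(\xi)=(1,e^{\xi_1},\dots,e^{\xi_J},e^{q^T\xi})$, we find that $v(0)$ and any $J+1$ other values of $v$ are linearly dependent. If $q$ were neither zero nor a coordinate vector, the components of $v$ would be distinct exponentials, hence linearly independent. The values of $v$ would then span $\R^{J+2}$, and $v(0)$ could be completed to a basis by such values, a contradiction.
\end{proof}

\begin{lemma}\label{rank}
For almost every array $(\gamma_{jz})$, the matrix $A(\lambda)$ has rank $J+1$ for all complex $\lambda\ne0$.
\end{lemma}

\begin{proof}
The set of arrays for which this fails is $\sigma$-compact, hence measurable. We use induction on $J$; for $J=0$ the matrix is a column of ones. For almost every choice of rows $1,\dots,J$, the square matrix formed by rows $0,\dots,J$ has two properties. Its determinant is a nonzero entire function of $\lambda$. By induction, its first $J$ columns are independent for every $\lambda\neq0$.

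At each of the countably many zeros $\lambda\ne0$ of the determinant, the kernel is therefore spanned by one vector $c\neq0$. The rank of $A(\lambda)$ can drop only if $c_0+\sum_jc_je^{-\lambda\gamma_{j,J+1}}=0$. The left side is a nonzero analytic function of the last row, so this happens on a null set. A countable union and Fubini's theorem finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
Let $\mathcal N$ consist of the arrays that are rationally dependent, or have real rank less than $J$, or violate the conclusion of Lemma \ref{rank}. It is a null set. Write $\mu_z=\mu(\cdot,g_z)$.

(i) Add zero terms to the second representation if it has fewer than $J$ pathways. Translate the $h_j$ and $\tilde h_j$ so that all shifts vanish at $g_0$. Define $\tilde A$ from the $\tilde\gamma_j$ as $A$ was defined from the $\gamma_j$, and let $A_0,\dots,A_J$ be the columns of $A$.

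Let $c\in\mathcal R^{J+2}$ be a row vector with $c\tilde A=0$. In particular $cA_0=0$. The second representation shows that $\sum_zc_z\mu_z$ is constant. The first then shows that $\sum_{j\ge1}(cA_j)h_j$ is constant. Apply $S_1-1$. By freeness, and since $\mathcal R$ is a domain, $cA_j=0$ for all $j$.

Thus, over the field of fractions of $\mathcal R$, the column space of $A$ is contained in that of $\tilde A$. Since $A$ has rank $J+1$, the two spaces are equal and the columns of $\tilde A$ are independent. By Lemma \ref{mono}, each column of $\tilde A$ is a column of $A$. After reordering the pathways, $\tilde A=A$.

Put $u_j=h_j-\tilde h_j$ and $u_0=f-\tilde f$. The vector $A(u_0,\dots,u_J)^T$ has constant entries. By Cramer's rule, each $u_j$ is annihilated by $(S_r-1)P$ for every $r$ and every maximal minor $P$ of $A$. The common kernel of these operators is a closed translation-invariant subspace of $C(\R,\mathbb C)$, for locally uniform convergence. Schwartz's theorem \cite{schwartz} states that such a subspace is the closed span of the functions $x^ke^{\lambda x}$, $\lambda\in\mathbb C$, that it contains. By Lemma \ref{rank}, the only common zero of the symbols is $\lambda=0$, and it has finite multiplicity. So every $u_j$ is a polynomial.

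Suppose that the largest degree among $u_1,\dots,u_J$ is $N\ge2$, and let $\alpha_j$ be the coefficient of $x^N$ in $u_j$. For each $z$, the polynomial $\sum_{j\geq1}(S_{\gamma_{jz}}-1)u_j$ is constant. Its coefficient of $x^{N-1}$ is $-N\sum_j\alpha_j\gamma_{jz}$. Since the array has rank $J$, all $\alpha_j$ vanish, a contradiction. So $u_1,\dots,u_J$ are affine, and row $0$ shows that $u_0$ is affine.

(ii) Let the values of $G$ be $g_0,\dots,g_m$ with $1\le m\le J$. Take $r$ larger than the length of the given interval, and put $\tilde\gamma_j(g)=r\,1\{g=g_j\}$ for $1\le j\le m$. The equation $(S_r-1)\tilde h_j=\mu_j-\mu_0$ has continuous solutions: choose $\tilde h_j$ on an interval of length $r$, subject to one condition at the endpoints, and extend it recursively. In particular, $\tilde h_1$ can be prescribed arbitrarily on the given interval. With $\tilde a=0$ and $\tilde f=\mu_0-\sum_j\tilde h_j$, we obtain a representation of $\mu$ in which $\tilde f$ takes the required values.
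\end{proof}

It remains to show that free tuples form a dense $G_\delta$ set. Let $h_j$ be a polynomial plus $\epsilon\exp(-x^2/j)$, with $\epsilon\ne0$. Such tuples are dense. Suppose that $\sum_jP_jh_j=0$. Multiply by a power of $S_1-1$ to remove the polynomials, and let $p_j$ be the symbols of the resulting operators. Taking Fourier transforms gives $\sum_j\sqrt j\,p_j(i\omega)e^{-j\omega^2/4}=0$. For the smallest $j$ with $p_j\ne0$, this forces $p_j(i\omega)\to0$ as $\omega\to\infty$. That is impossible, since a nonzero trigonometric sum has positive mean square. So these tuples are free.

Finally, consider relations with a fixed number of shifts for each $j$, lying in $[-N,N]$ and at least $1/N$ apart, and with a coefficient vector of unit length. By compactness, the tuples that satisfy such a relation form a closed set. The non-free tuples are a countable union of these sets.

\end{document}
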